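# A Three-Inequality Proof of the Range-of-Skill Bound in Symmetric Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich, Bowling, and Burch showed that in a symmetric zero-sum game $G$, their Range-Of-Skill Algorithm with exact generalized best responses finds an $\epsilon$-Nash equilibrium within $ROS_\epsilon(G)$ iterations. We prove this theorem by one chain of three inequalities. Two come from the definition of an equilibrium, and the third from the definition of the range of skill. The proof needs no lemma, no game values, and no separate monotonicity argument. The same chain bounds the error by $\epsilon+2\epsilon'$ when the responses are $\epsilon'$-approximate and the final mixture is computed exactly.

## Introduction

Why should a game with few levels of skill take few iterations to solve? Picture a club in which each newcomer is chosen to do as well as possible against the current member who gives her the most trouble. Sooner or later the levels run out, and some newcomer fails to beat some member by a clear margin. From then on, no outsider should be able to do much against a suitable random choice from the club.

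Zinkevich, Bowling, and Burch (2007) turned this idea into an algorithm, building on the Double Oracle Algorithm (McMahan, Gordon, & Blum 2003). Their Theorem 1 bounds its number of iterations by the *range of skill*, for symmetric zero-sum games and exact responses. The measure, the algorithm, and the idea of testing whether the generated strategies form a ranked list are all theirs. Hansen, Miltersen, and Sørensen (2008) later showed that the measure can be very large. McAleer and colleagues (2022) studied a closely related algorithm and noted that, in both algorithms, exploitability never increases. Assos and colleagues (2023) analyzed a double oracle variant using a related measure, the threshold dimension.

This paper gives a simpler proof of that theorem. The original is already short, so the gain is modest in size. It tracks the winning margins of successive newcomers, proves that they are monotone, and leaves the reader to connect them with the strategy that is returned. We instead write the equilibrium condition in its standard duality-gap form and observe that two instances of it compose. This bounds the exploitability of the output directly by a payoff between two generated strategies.

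After the definitions and the proof, we show by example that the bound is attained and that none of the equilibrium conditions used can be dropped. We finish with inexact responses.

## Foundations

A **symmetric zero-sum game** $G$ consists of a strategy set $S$ and a utility $u:S\times S\to\mathbf R$ for the first player, with $u(x,y)=-u(y,x)$. The second player receives $-u$. Taking expectations extends $u$, and this identity, to the set $\Delta(S)$ of mixed strategies. The set $S$ need not be finite, provided that the expectations exist. We write $\operatorname{conv}\Sigma$ for the set of mixtures of a finite set $\Sigma\subseteq\Delta(S)$.

For $\epsilon\ge0$, a pair of strategies is an **$\epsilon$-Nash equilibrium** if neither player can gain more than $\epsilon$ by deviating. At a pair $(\tau,\tau)$ both players receive $0$, and either one receives $u(x,\tau)$ by deviating to $x$. So $(\tau,\tau)$ is an $\epsilon$-Nash equilibrium exactly when

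$$u(x,\tau)\le\epsilon\qquad\text{for all }x\in\Delta(S).\tag{1}$$

**Definition 1** (Zinkevich, Bowling, & Burch 2007) *A list of mixed strategies is **$\epsilon$-ranked** if $u(\sigma_i,\sigma_j)>\epsilon$ whenever $\sigma_i$ comes later than $\sigma_j$. The **range of skill** $ROS_\epsilon(G)$ is the greatest length of such a list.*

If the lengths are unbounded, the iteration bound asserts nothing, so only the finite case concerns us.

## The Algorithm

The algorithm repeatedly solves a game in which one player is free and the other may only mix the strategies found so far.

**Definition 2** *Let $\Sigma\subseteq\Delta(S)$ be finite and nonempty. A **solution** for $\Sigma$ is a pair $(\sigma,\tau)\in\Delta(S)\times\operatorname{conv}\Sigma$ satisfying the Nash conditions*

$$u(x,\tau)\le u(\sigma,\tau)\le u(\sigma,y)\qquad\text{for all }x\in\Delta(S),\ y\in\operatorname{conv}\Sigma.\tag{2}$$

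*We then call $\sigma$ a **generalized best response** to $\Sigma$, and $\tau$ a **safest** mixture of $\Sigma$.*

This is the definition of Zinkevich and colleagues with the two seats exchanged, which changes nothing in a symmetric game.

**Algorithm 1: (Range-Of-Skill Algorithm, $k$ iterations)** (Zinkevich, Bowling, & Burch 2007)

1. Choose any $\sigma_0\in\Delta(S)$.
2. For $t=1,\dots,k$, let $\sigma_t$ be a generalized best response to $\Sigma_t=\{\sigma_0,\dots,\sigma_{t-1}\}$.
3. Output a safest mixture $\tau_{k+1}$ of $\Sigma_{k+1}=\{\sigma_0,\dots,\sigma_k\}$, to be used by both players.

By definition, each strategy produced in steps 2 and 3 is half of a solution. Naming the other halves, which need not be computed, gives a solution $(\sigma_t,\tau_t)$ for $\Sigma_t$ for every $1\le t\le k+1$. Omitting the middle term of (2), we have

$$u(x,\tau_t)\le u(\sigma_t,y)\qquad\text{for all }x\in\Delta(S),\ y\in\operatorname{conv}\Sigma_t.\tag{3}$$

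**Theorem 1** *Let $G$ be a symmetric zero-sum game, let $\epsilon\ge0$, and suppose that $R=ROS_\epsilon(G)$ is finite. In every run of Algorithm 1 with exact solutions, $(\tau_T,\tau_T)$ is an $\epsilon$-Nash equilibrium whenever $R\le T\le k+1$. In particular, $ROS_\epsilon(G)$ iterations suffice.*

**Proof:** The list $\sigma_0,\dots,\sigma_R$ is too long to be $\epsilon$-ranked, so $u(\sigma_i,\sigma_j)\le\epsilon$ for some $j<i\le R$. Since $\tau_i\in\operatorname{conv}\Sigma_T$ and $\sigma_j\in\Sigma_i$, applying (3) at $t=T$ and then at $t=i$ gives, for every $x\in\Delta(S)$,

$$u(x,\tau_T)\;\le\;u(\sigma_T,\tau_i)\;\le\;u(\sigma_i,\sigma_j)\;\le\;\epsilon.\tag{4}$$

This is (1). ■

For comparison, a complete version of the original argument has four parts.

1. A generalized best response maximizes the worst payoff against the earlier strategies.
2. Hence the margins $m_t=\min_{j<t}u(\sigma_t,\sigma_j)$ are nonincreasing.
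3. Hence the whole list is $\epsilon$-ranked as long as the latest margin exceeds $\epsilon$, which can happen only for a bounded time.
4. The margin $m_t$ is the value of the restricted game, and so equals the exploitability $\max_x u(x,\tau_t)$.

The published text uses part 1, argues parts 2 and 3, and leaves part 4 implicit. One can shorten this by stopping as soon as the restricted value is at most $\epsilon$. (McAleer and colleagues attribute a stopping test of this kind to Hansen and colleagues.) That route still uses part 4, and it covers only the first iterate to pass the test. Later iterates require the further observation that exploitability never increases.

The chain (4) handles the output and all later iterates at once, without introducing margins or values. It works because $u(\sigma_T,\tau_i)$ is both a right-hand side of (3) at time $T$ and a left-hand side of (3) at time $i$. This shortcut is our contribution.

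## Two Small Games

The threshold $T\ge R$ cannot be lowered in general. Take the larger-number game, which Zinkevich and colleagues also mention: $S=\{1,\dots,n\}$ with $n\ge2$, and $u(a,b)=\operatorname{sign}(a-b)$. Put $\epsilon=1-1/n^2$. The list $1,\dots,n$ is $\epsilon$-ranked. Among any $n+1$ mixed strategies, two give probability at least $1/n$ to the same number. They tie with probability at least $1/n^2$, so neither beats the other by more than $\epsilon$. Thus $R=n$.

Now take $\sigma_0=1$ and $(\sigma_t,\tau_t)=(t+1,t)$ for $1\le t<n$. These pairs satisfy (2), because $\sigma_t$ earns the largest possible payoff against every member of $\Sigma_t$. Yet $u(n,\tau_{R-1})=1>\epsilon$.

Nor does the proof use a superfluous equilibrium condition. It invokes each inequality of (2) once at time $i$ and once at time $T$. Consider rock-paper-scissors with payoffs $0,\pm1$, with $\sigma_0=\text{rock}$ and $\epsilon=1/4$. Here $R$ is finite: since $u(x,y)=u(x,y)-u(y,y)\le\|x-y\|_1$, the entries of a ranked list are more than $1/4$ apart in a compact simplex. Fix any $T\ge2$. Each row of Table 1 waives one condition and satisfies the other three, with exact solutions used at all times not listed.

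| Inequality of (2) waived | Times | $(\sigma_t,\tau_t)$ at those times | Resulting $\tau_T$ |
|---|---|---|---|
| Left | $t<T$ | (rock, rock) | rock |
| Right | $t<T$ | (paper, rock) | a mixture of rock and paper |
| Left | $t=T$ | (uniform, rock) | rock |
| Right | $t=T$ | (paper, rock) | rock |

Table 1: Runs that fail, however large $T$ is, when one condition is waived.

In every row, $\tau_T$ plays rock with some probability $p$ and paper otherwise. Paper earns $p$ against it and scissors earns $1-2p$. One of these is at least $1/3>\epsilon$, so the conclusion fails. Any proof must therefore draw on all four conditions.

## Generalized Best Response: The Inexact Case

Zinkevich and colleagues allow approximate responses in their algorithm, but state their theorem only for exact ones. Call $(\sigma,\tau)\in\Delta(S)\times\operatorname{conv}\Sigma$ an **$\epsilon'$-solution** if each inequality of (2) holds up to an additive $\epsilon'$. Its first half is what they call an $\epsilon'$-generalized best response.

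**Theorem 2** *Let $G$, $\epsilon$, and $R$ be as in Theorem 1. Run Algorithm 1 for $k\ge R$ iterations, using $\epsilon'$-solutions in step 2 and an $\epsilon''$-solution in step 3. Then the output is an $(\epsilon+2\epsilon'+2\epsilon'')$-Nash equilibrium.*

**Proof:** Put $T=k+1$. Inequality (3) now holds with additive error $2\epsilon'$ for $t\le k$, and with error $2\epsilon''$ for $t=T$. Choose $j<i\le R\le k$ with $u(\sigma_i,\sigma_j)\le\epsilon$, as before. For every $x\in\Delta(S)$,

$$u(x,\tau_T)\le u(\sigma_T,\tau_i)+2\epsilon''\le u(\sigma_i,\sigma_j)+2\epsilon'+2\epsilon''\le\epsilon+2\epsilon'+2\epsilon''.\qquad■$$

## Conclusion

In a symmetric zero-sum game, the range-of-skill bound follows from one pair of strategies that fails to be ranked and two applications of the equilibrium condition. Only two restricted games enter the argument, so errors in solving them do not accumulate over the iterations. The bound itself may still be enormous, as Hansen and colleagues showed, and the larger-number game shows that the number of restricted games to be solved has no smaller general bound in terms of $ROS_\epsilon(G)$ alone.

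## References

Assos, A.; Attias, I.; Dagan, Y.; Daskalakis, C.; and Fishelson, M. 2023. Online learning and solving infinite games with an ERM oracle. arXiv:2307.01689.

Hansen, T. D.; Miltersen, P. B.; and Sørensen, T. B. 2008. On range of skill. In *AAAI Conference on Artificial Intelligence*.

McAleer, S.; Wang, K.; Lanier, J.; Lanctot, M.; Baldi, P.; Sandholm, T.; and Fox, R. 2022. Anytime PSRO for two-player zero-sum games. arXiv:2201.07700.

McMahan, H. B.; Gordon, G. J.; and Blum, A. 2003. Planning in the presence of cost functions controlled by an adversary. In *International Conference on Machine Learning*.

Zinkevich, M.; Bowling, M.; and Burch, N. 2007. A new algorithm for generating equilibria in massive zero-sum games. In *AAAI Conference on Artificial Intelligence*. Also circulated as "A new algorithm for generating strong strategies in massive zero-sum games."
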